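# Finding the Weighted Center of a Polyhedral System with a Number of Newton Systems Sublinear in the Initial Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the w-center of a bounded polyhedral system with $m$ inequalities, given an interior starting point. Let $\bar w$ be the smallest normalized weight, and let $\Delta$ be the initial objective gap divided by $\bar w$. The algorithms of Freund and Vaidya solve $O(\Delta)$ Newton systems before their fast local convergence begins.

We give a deterministic algorithm that reaches the region of quadratic convergence with $O(\Delta^{4/5})$ Newton systems, whatever the dimensions, weights and data. In exact real arithmetic it needs $O(m)$ further operations per system, and $O(\Delta^{17/5})$ operations for auxiliary problems. If the computation between systems is unrestricted, then $O(\Delta^{2/3}\ln^{1/3}(\Delta/\bar w)\ln\Delta)$ systems suffice. The exponent $2/3$ cannot be lowered, even for equal weights, by a deterministic method that sees the constraints only through the slack directions returned by Newton systems.

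**Keywords:** analytic center, w-center, Newton method, oracle complexity, ellipsoid.

## I. Introduction

The w-center of the system $\mathcal X=\{x\in R^n \mid Ax\le b,\ Mx=g\}$ is the solution $\hat x$ of

$$P_w:\quad \text{maximize } F(x)=\sum_{i=1}^m w_i\ln(b_i-A_ix)\quad\text{subject to } Ax<b,\ Mx=g, \tag{1.1}$$

where $w>0$ and $\sum_i w_i=1$. Throughout, $\mathcal X$ is bounded and a point $x^0$ feasible for (1.1) is given. Put

$$\bar w=\min_i w_i,\qquad \Delta=\max\{2,\ (F(\hat x)-F(x^0))/\bar w\}.$$

Freund [4], extending work of Vaidya [14] on equal weights, analyzed a projective algorithm that solves one Newton system per iteration. Each iteration either raises $F$ by $\Omega(\bar w)$ or contracts the gap, and the contraction factor tends to zero. Hence $O(\Delta)$ systems lead to the region of superlinear convergence, where well-scaled inner and outer ellipsoids are available. Nesterov and Nemirovskii [11] obtained the bound $O(\Delta)$, followed by quadratic convergence, for all self-concordant functions.

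Other bounds involve further parameters. Let $\rho$ be the logarithm of the largest factor by which a slack must grow between $x^0$ and $\hat x$. Path-following [12], with the weight scaling of Atkinson and Vaidya [2], takes $O(\sqrt m\,(\rho+\ln(1/\bar w)))$ steps. For linear programming, Lee and Sidford [6] replace $\sqrt m$ by $\sqrt n$, up to logarithms. The closest result to ours is that of Dvurechensky and Nesterov [3]. Their adaptive path-following bound is of order $\sqrt\Delta$ times the square root of a logarithmic term that plays the role of $\r ho$. A single small slack can make $\rho$ of order $\Delta$, so none of these bounds is sublinear in $\Delta$.

Strongly polynomial linear programming, obtained by OpenAI in 2026 and improved to $O(nm^2+m^{50})$ operations in [7], can supply a new starting point. This removes the dependence on $x^0$, at the price of a high power of $m$. We know of no earlier bound on the number of Newton systems that is $o(\Delta)$ and independent of the dimensions.

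We prove three results.

1. $O(\Delta^{4/5})$ Newton systems suffice to reach the region of quadratic convergence. The remaining work is $O(m\Delta^{4/5}+\Delta^{17/5})$ exact operations (Theorem 4.1).
2. If only the systems are counted, $O(\Delta^{2/3}\ln^{1/3}(\Delta/\bar w)\ln\Delta)$ suffice (Theorem 5.1). This second method is not computationally efficient.
3. A deterministic method that sees only the slack directions returned by the systems needs $\Omega(\Delta^{2/3})$ of them in the worst case (Theorem 6.1). Both of our methods are of this kind.

For example, with equal weights and $F(\hat x)-F(x^0)=O(1)$, the first result lowers the count from $O(m)$ to $O(m^{4/5})$.

The upper bounds rest on the fact that only $O(\Delta/h)$ slacks can need to grow by a factor $e^h$. The first algorithm detects these slacks and treats them exactly in a small model. The second keeps a weighted list of guesses at their identity. The aim of skipping long stretches of a central path comes from Vavasis and Ye [15]; see also Allamigeon et al. [1]. Their bounds are in terms of the dimensions and other measures of the instance.

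Section II states the first algorithm, and Section III analyzes its basic step. Sections IV, V and VI prove the three results in turn. Section VII treats local convergence and ellipsoids, and Section VIII discusses what remains open.

## II. An Algorithm for Finding the w-center

We work with slacks. Let $s^0=b-Ax^0$, $\hat s=b-A\hat x$ and $V=\{Ax\mid Mx=0\}$. A *slack vector* is a positive vector in $s^0+V$. Set

$$\omega_i=w_i/\bar w\ge1,\qquad \nu=\sum_i\omega_i=1/\bar w,\qquad f(s)=\sum_i\omega_i\ln s_i,$$

$$\operatorname{gap}(s)=f(\hat s)-f(s),\qquad R(s)=\max\{1,\max_i \hat s_i/s_i\}.$$

The optimality condition is $\nabla f(\hat s)\in V^\perp$. We write $\mathbf 1$ for the vector of ones, and $|\cdot|_1$, $|\cdot|_2$ for the usual norms.

A **Newton system** is specified by a positive diagonal matrix $D$ and a vector $c\in R^m$. Its solution is the unique $u\in V$ with $c-Du\in V^\perp$. Equivalently, $u=Ax$, where

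$$A^TDAx+M^T\pi=A^Tc,\qquad Mx=0.$$

Rescaling the rows of $(A,b)$ preserves this class of systems, as well as $\operatorname{gap}$ and $R$. We may therefore scale any chosen slack vector to $\mathbf 1$.

For any $t>0$ in $R^m$, let $H_t=\operatorname{diag}(\omega_i/t_i^2)$ and $\langle u,v\rangle_t=u^TH_tv$. The associated norm is $\|\cdot\|_t$ and its dual is $\|\cdot\|_t^*$. Note that $|u_i|\le t_i\|u\|_t$. The Newton direction $d(t)$ solves the system $(H_t,\nabla f(t))$, and $\lambda(t)=\|d(t)\|_t$ is the Newton decrement. A slack vector $s$ is **central** if $\lambda(s)\le1/4$.

We use three standard facts [10, Section 4.1]. Suppose $-G$ is standard self-concordant with positive definite Hessian, and the Newton decrement of $G$ at $u$ is $\lambda$.

- **(F1)** The damped Newton step raises $G$ by at least $\lambda-\ln(1+\lambda)$. This exceeds $1/40$ when $\lambda>1/4$.
- **(F2)** For $y$ in the domain, $G(y)\le G(u)-(1-\lambda)r+\ln(1+r)$, where $r$ is the Hessian norm of $y-u$ at $u$.
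- **(F3)** If $\lambda\le1/4$, then $\sup G-G(u)\le\lambda^2$, and the decrement after a full Newton step is at most $2\lambda^2$.

**The basic step.** Let $\beta=1/25$. A *pair* $(s,q)$ consists of a slack vector $s$ and a vector $q\ge s$ with $\|q-s\|_q\le\beta$. Given a *target* $t\ge q$, we solve two systems with matrix $H_t$. The first gives $d=d(t)$ and $\lambda=\lambda(t)$. The second gives the component $e$ of $t-s$ that is orthogonal to $V$ under $\langle\cdot,\cdot\rangle_t$. The target is *accepted* if $\|e\|_t\le2\beta$, and then the step is

$$\alpha=\frac1{6\max\{1,\lambda\}},\qquad \eta_i=\frac{\alpha d_i-e_i}{t_i},\qquad s_i^+=t_i(1+\eta_i),\qquad q_i^+=\frac{t_i}{1-\eta_i}. \tag{2.1}$$

**Sweeps.** A *sweep of length* $T\ge1$ from a slack vector $z$ starts with the pair $(z,z)$. It takes basic steps with $t=q$, which is always accepted. It returns $s$ as soon as the values of $\alpha$ sum to at least $T$.

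**The model.** Scale so that $s^0=\mathbf 1$. For $B\subset\{1,\dots,m\}$ and $u\in V$, define $Q_B(u)=\sum_{i\notin B}\omega_iu_i^2$ and

$$G_B(u)=\sum_{i\in B}\omega_i\ln(1+u_i)+\sum_{i\notin B}\omega_iu_i+\ln(1-4Q_B(u)).$$

The function $-G_B$ is standard self-concordant with positive definite Hessian. Let $u^i$ solve the system whose matrix is $H_{s^0}$ and whose right side is the $i$th unit vector. Let $V_B$ be the span of $d(s^0)$ and the $u^i$, $i\in B$. For $u\in V$,

$$\langle u^i,u\rangle_{s^0}=u_i,\qquad \langle d(s^0),u\rangle_{s^0}=\omega^Tu. \tag{2.2}$$

**Algorithm I**

**Step 0 (Initialize).** Set $h=\Delta^{1/5}$, $J=\lceil2\Delta^{2/5}\rceil$, $B=\emptyset$, $u=0$ and $s=\mathbf 1$.

**Step 1 (Center the model).** From $u$, take damped Newton steps for $G_B$ on $V_B$ until the decrement is at most $1/4$. Call the result $u$.

**Step 2 (Jump).** Set $z=(1-1/\Delta)s+(\mathbf 1+u)/\Delta$.

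**Step 3 (Sweep).** Replace $s$ by the result of a sweep of length $3h$ from $z$.

**Step 4 (Enlarge the model).** Add to $B$ every new index $i$ with $s_i\ge e^h$, and compute $u^i$. Return to Step 1 unless $J$ rounds have been completed.

**Step 5 (Finish).** Take damped Newton steps for $f$ until $s$ is central.

**Remark 2.1. Cost of the model.** Represent $u$ by its coefficients in the generators of $V_B$. By (2.2), their Gram matrix is read off from the solutions already computed. It determines $u_i$ for $i\in B$, as well as $\omega^Tu$ and $\|u\|_{s^0}^2$, and hence it determines $G_B$. One step for the model thus costs $O((|B|+1)^3)$ operations, including the removal of dependent generators. The full vector $u$ in Step 2 is recovered by one system, whose right side is the corresponding combination of right sides. We count square roots, and the elementary functions of $\Delta$ used as parameters, as single operations.

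**Remark 2.2. The value of $\Delta$ need not be known.** The proofs use only that $\Delta\ge\operatorname{gap}(s^0)$ and that $\Delta$ exceeds an absolute constant. We may therefore run the algorithm with successively doubled estimates. A run is abandoned when it exceeds the bounds proved for its estimate, and success is recognized by the test $\lambda(s)\le1/4$. This changes the total cost by a constant factor. The same applies in Section V.

## III. Analysis of the Basic Step and of a Sweep

This section establishes two lemmas. The first uses the familiar identity behind quadratic convergence for logarithmic barriers [13]. The second is a version of the path-following estimate of [3].

**Lemma 3.1 (Basic Step).** Suppose the target is accepted, and let $\Gamma=\nabla f(t)^T(s^+-s)$. Then

(i) $(s^+,q^+)$ is a pair, and $\nabla f(q^+)-(1-\alpha)\nabla f(t)\in V^\perp$;

(ii) $\Gamma=\langle d,t-s\rangle_t+\alpha\lambda^2$, and $f(s^+)-f(s)\ge(1-\alpha)\Gamma-\beta^2$.

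**Lemma 3.2 (Sweep).** A sweep of length $T$ from $z$ ends after finitely many steps, say $N$, at a slack vector $s$. With $E=2R(z)\operatorname{gap}(z)e^{-T}$,

(i) $f(s)\ge f(z)-2T$ and $N^2\le120\,T\,(f(s)-f(z)+2T)$;

(ii) $\operatorname{gap}(s)\le E+2$ and $R(s)\le2E+5$.

We first record some inequalities. Let $\varphi(r)=r-1-\ln r$.

**Proposition 3.1.** Let $s$ be a slack vector, and let $a_i=\hat s_i/s_i$.

(a) $\operatorname{gap}(s)=\sum_i\omega_i\varphi(1/a_i)\ge\sum_i\max\{0,\ln a_i-1\}$.

(b) $(a_i-1)^2/a_i\le2\max\{1,a_i\}\,\varphi(1/a_i)$.

(c) $s_i\le(2\operatorname{gap}(s)+2)\,\hat s_i$.

(d) If $(s,q)$ is a pair and $s'$ is a slack vector, then $f(s')-f(s)\le\nabla f(q)^T(s'-s)+\beta^2$.

**Proof:** Part (a) follows from $\nabla f(\hat s)^T(s-\hat s)=0$. For (b), put $r=1/a_i$ in

$$\varphi(r)=\int_1^r\frac{y-1}{y}\,dy\ge\frac{(r-1)^2}{2\max\{1,r\}}.$$

When $a_i\le1$, (a) and (b) give $1/a_i-2\le2\operatorname{gap}(s)$, which proves (c).

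For (d), concavity gives $f(s')\le f(q)+\nabla f(q)^T(s'-q)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we also have $f(s)\ge f(q)+\nabla f(q)^T(s-q)-\beta^2$. Subtract the two. ∎

**Proof of Lemma 3.1:** We have $s^+=t-e+\alpha d\in s+V$. By orthogonality,

$$\sum_i\omega_i\eta_i^2=\|e\|_t^2+\alpha^2\lambda^2\le4/625+1/36<\beta.$$

Thus $|\eta_i|<1/5$ and $s^+>0$. Since $s_i^+/q_i^+=1-\eta_i^2$, we get $q^+\ge s^+$ and

$$\|q^+-s^+\|_{q^+}=\Big(\sum_i\omega_i\eta_i^4\Big)^{1/2}\le\sum_i\omega_i\eta_i^2\le\beta.$$

Also $\nabla f(q^+)=\nabla f(t)-\alpha H_td+H_te$. Both $H_te$ and $\nabla f(t)-H_td$ lie in $V^\perp$, so (i) follows.

Because $s^+-s\in V$, we have $\Gamma=\langle d,t-s-e+\alpha d\rangle_t$, which is the formula in (ii). The inequality is Proposition 3.1(d) for the new pair with $s'=s$, combined with (i). ∎

**Proof of Lemma 3.2:** With $t=q$ we have $\Gamma\ge\alpha\lambda^2-\beta\lambda$. If $\lambda\ge1$, then $\Gamma\ge(1/6-1/25)\lambda$, and $f$ rises by at least $\lambda/10$. If $\lambda<1$, then $\alpha=1/6$, $\Gamma\ge-\beta$, and $f$ falls by at most $1/20$. In both cases

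$$\Gamma\ge-\alpha,\qquad f(s^+)-f(s)+\alpha\ge1/(60\alpha).$$

The values of $\alpha$ sum to at most $2T$. Summing the second inequality and using $N^2\le(\sum\alpha)(\sum1/\alpha)$ proves (i). The same estimate holds for every initial segment of the sweep, and $f$ is bounded above, so the sweep ends.

For (ii), let $\Psi=\nabla f(q)^T(\hat s-s)$. Subtracting $\nabla f(\hat s)^T(\hat s-s)=0$ gives

$$\Psi=\sum_i\omega_i\frac{(\hat s_i-q_i)(\hat s_i-s_i)}{q_i\hat s_i}. \tag{3.1}$$

Initially $0\le\Psi\le2R(z)\operatorname{gap}(z)$, by Proposition 3.1(a) and (b). Lemma 3.1(i) gives $\Psi^+=(1-\alpha)(\Psi-\Gamma)$, and therefore $\Psi^+-1\le(1-\alpha)(\Psi-1)$. At the end, $\Psi\le E+1$. The bound on the gap follows from Proposition 3.1(d).

A term of (3.1) is negative only when $s_i<\hat s_i<q_i$. Its absolute value is then at most $\omega_i(q_i-s_i)^2/q_i^2$, so the negative terms sum to at least $-\beta^2$. Hence every term is at most $E+2$. If $\hat s_i\ge q_i$, the $i$th term is at least $\hat s_i/q_i-2$. Thus $\hat s_i/q_i\le E+4$ for all $i$, and $s_i\ge(24/25)q_i$ completes the proof. ∎

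## IV. The Exponent 4/5

**Theorem 4.1.** Let $\mathcal X$ be bounded and $x^0$ feasible for (1.1). Algorithm I, used as in Remark 2.2, finds a central slack vector with $O(\Delta^{4/5})$ Newton systems and $O(m\Delta^{4/5}+\Delta^{17/5})$ further exact operations. The constants are absolute.

We keep the scaling $s^0=\mathbf 1$, so that $0\le f(\hat s)\le\Delta$. Let $R_B$ be the largest of $1$ and the numbers $\hat s_i$, $i\notin B$. The theorem depends on two properties of the model.

**Lemma 4.1.** If $B\subset B'$ and $u$ is in the domain of $G_B$, then $u$ is in the domain of $G_{B'}$ and $G_B(u)\le G_{B'}(u)$. In particular, $\mathbf 1+u$ is a slack vector and $G_B(u)\le f(\mathbf 1+u)\le\Delta$.

**Proof:** Outside $B$ we have $|u_i|<1/2$. Let $\delta=Q_B(u)-Q_{B'}(u)\ge0$. In passing to $B'$, the two sums in $G_B$ together fall by at most $\delta$, while the last term rises by at least $4\delta$. For the final assertion take $B'=\{1,\dots,m\}$. ∎

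**Lemma 4.2.** At the end of Step 1, $R(\mathbf 1+u)\le33\Delta^2R_B$.

**Proof:** Let $\hat u$ be the projection of $\hat s-\mathbf 1$ onto $V_B$ under $\langle\cdot,\cdot\rangle_{s^0}$. By (2.2), projection preserves the coordinates in $B$ and the product with $\omega$. It does not increase the norm. Hence Proposition 3.1(a) and (b) give

$$Q_B(\hat u)\le Q_B(\hat s-\mathbf 1)\le2\Delta R_B^2.$$

Put $\theta=1/(6\Delta R_B)$ and $y=\theta\hat u$, so that $4Q_B(y)\le1/9$. Both $\ln(1+\theta(\hat s_i-1))$ and $\theta(\hat s_i-1)$ are at least $\theta\ln\hat s_i$. Therefore

$$G_B(y)\ge\theta f(\hat s)+\ln(8/9)\ge-1/4.$$

Let $r$ be the Hessian norm of $y-u$ at $u$. We have $G_B(u)\le\Delta$ and $\ln(1+r)\le r/2+1/4$. Thus (F2) yields $-1/4\le\Delta-r/4+1/4$, that is, $r\le4\Delta+2$. For $i\in B$ it follows that

$$\theta\hat s_i\le1+y_i\le(1+r)(1+u_i)\le(4\Delta+3)(1+u_i).$$

For $i\notin B$ we have $\hat s_i/(1+u_i)\le2R_B$. Since $\Delta\ge2$, the claim follows. ∎

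**Proof of Theorem 4.1:** We may assume that $\Delta$ is large enough that

$$J(1+6h)\le\Delta,\qquad 528\Delta^4\le e^h,\qquad 4\Delta+2\le e^{h/2-1}.$$

By Lemma 4.1, the value $G_B(u)$ never decreases during the algorithm, and it stays in $[0,\Delta]$. In particular $f(\mathbf 1+u)\ge0$. Concavity and $f(s)\le\Delta$ then give $f(z)\ge f(s)-1$ in Step 2. Step 3 loses at most $6h$. Hence every $z$ and $s$ produced by these steps has gap at most $2\Delta$.

*Progress in a round.* Lemma 4.2 gives $R(z)\le33\Delta^3R_B$. So in Lemma 3.2,

$$E\le132\Delta^4R_Be^{-3h}\le R_Be^{-2h}/4. \tag{4.1}$$

Call a round *long* if it starts with $R_B\ge10e^{2h}$. Such a round ends with $R(s)\le R_Be^{-2h}$. An index that remains outside $B$ has $s_i<e^h$, and so $\hat s_i<R_Be^{-h}$. Thus a long round lowers $\ln R_B$ by at least $h$.

Since $R_B$ never increases, the long rounds come first. If there are $p$ of them, their values of $\ln R_B$ are numbers $\ln\hat s_i$ for $p$ distinct indices. These numbers exceed $2h+1$ and are spaced at least $h$ apart. Proposition 3.1(a) gives $hp^2/2\le\Delta$, so $p<J$.

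The last round is therefore not long, and by (4.1) it ends with $\operatorname{gap}(s)\le5$. By (F1), Step 5 takes at most 200 steps.

*Size of the model.* If $i$ enters $B$, Proposition 3.1(c) gives $\ln\hat s_i\ge1+h/2$. Hence $|B|\le2\Delta/h=2\Delta^{4/5}$.

*Cost of the sweeps.* The changes of $f$ in the $J$ sweeps sum to at most $\Delta+J$. By Lemma 3.2(i) and the Cauchy–Schwarz inequality, the sweeps take at most

$$\sqrt{360\,Jh\,(\Delta+J+6Jh)}=O(\Delta^{4/5})$$

steps in all. Each step uses two systems and $O(m)$ other operations.

*Cost of the model.* By (F1), all executions of Step 1 together take at most $40\Delta$ steps. By Remark 2.1, they cost $O(\Delta\cdot\Delta^{12/5})$ operations. The model uses $|B|+J+1$ systems. ∎

## V. The Exponent 2/3

A **strategy** is a deterministic rule that chooses Newton systems, and finally an output. Its choices may depend on $m$, $\dim V$, $w$, $s^0$ and the solutions received so far. The work needed to evaluate the rule is not counted.

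**Theorem 5.1.** There is a strategy that, for every bounded $\mathcal X$ and every $x^0$ feasible for (1.1), finds a central slack vector with $O(\Delta^{2/3}\ln^{1/3}(\Delta/\bar w)\ln\Delta)$ Newton systems.

Put

$$L=\ln(\nu\Delta),\qquad K=\Delta^{2/3}L^{1/3},\qquad \rho_0=K^2/\Delta.$$

If $\Delta=O(L)$, then $\Delta=O(K)$ and (F1) proves the theorem. So assume that $\Delta/L$ exceeds a sufficiently large absolute constant. Then $\Delta/K=\rho_0/L=(\Delta/L)^{1/3}$ is large. In particular, each fixed polynomial in $\nu$ and $\Delta$ that occurs below is at most $e^{\rho_0/16}$.

**Lemma 5.1 (One Stage).** Let $\rho_0\le\rho\le2\Delta$. Let $z$ be a slack vector with $\operatorname{gap}(z)\le2\Delta$ and $R(z)\le e^\rho$. With $O(K)$ systems one can find a slack vector $z'$ with $f(z')\ge f(z)-1$ and $R(z')\le e^{3\rho/4}$.

**Proof of Theorem 5.1:** Proposition 3.1(a) gives $R(s^0)\le e^{2\Delta}$. After $O(\ln\Delta)$ stages we have $R(z)\le e^{\rho_0}$, and the gap has stayed below $2\Delta$. By Lemma 3.2, a sweep of length $2\rho_0$ then takes $O(\sqrt{\rho_0\Delta})=O(K)$ steps and leaves a gap of at most 3. A bounded number of damped steps finishes. Remark 2.2 removes the need to know $\Delta$. ∎

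We now construct a stage. Scale so that $z=\mathbf 1$, and set

$$\sigma=e^{\rho/4},\qquad k=16\Delta/\rho,\qquad \tau=\rho/K,\qquad \kappa=\rho/\rho_0\ge1.$$

Then $\kappa/\tau=\Delta/K$ and $kL=16K/\kappa$.

A *guess* is a set $B$ of at most $k$ indices. There are at most $(m+1)^k\le e^{kL}$ guesses. By Proposition 3.1(a), the set $B^*=\{i\mid\hat s_i>\sigma\}$ is one of them.

We keep a list $Y$ of vectors in $V^\perp$. It defines the sets

$$C_B=\{\zeta\in R^m\mid \operatorname{supp}\zeta\subset B,\ \ |\zeta_i|\le e^\rho\ \text{for all } i,\ \ |y^T\zeta|\le\sigma|y|_1\ \text{for all }y\in Y\}.$$

Let $\zeta^*$ equal $\hat s$ on $B^*$ and zero elsewhere. For $y\in V^\perp$ we have $y^T\zeta^*=y^T(\mathbf 1-\hat s+\zeta^*)$. The entries of the last vector have absolute value at most $\sigma$. Hence $\zeta^*\in C_{B^*}$ at all times.

The next proposition builds a target to which every guess contributes, within a budget proportional to its weight.

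**Proposition 5.1 (Choice of Target).** Let $q>0$, and let $\mu$ be a positive probability vector on the guesses. There are numbers $a_B\in[0,1]$ and nonnegative vectors $\zeta_B\in C_B$ such that, with

$$v_B=a_B\zeta_B,\qquad t=q+\sum_Bv_B,\qquad p=H_t(t-q),\qquad c=\tau\nabla f(t)-p,$$

the following hold for every guess $B$:

(a) $p^Tv_B\le\kappa\mu_B$;

(b) if $a_B>0$, then $c^T\zeta_B\ge\sigma^2$;

(c) either $\nabla f(t)^Tv_B\ge\mu_B\Delta/K$, or $B$ is **served**, meaning that $c^T\zeta\le\sigma^2$ for all nonnegative $\zeta\in C_B$.

**Proof:** The choices $(a_B,\zeta_B)_B$ form a nonempty compact convex set. For each choice, define

$$\delta_B=\min\{c^T\zeta_B-\sigma^2,\ \kappa\mu_B-p^Tv_B\}.$$

Associate with it all choices $(a'_B,\zeta'_B)_B$ in which $a'_B$ maximizes $a'\delta_B$ on $[0,1]$, and $\zeta'_B$ maximizes $c^T\zeta'$ on the nonnegative part of $C_B$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem [5], it has a fixed point.

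At a fixed point, $a_B>0$ implies $\delta_B\ge0$. This gives (a) and (b). If $a_B=1$, then $\zeta_B\le t$, so $c^T\zeta_B\le\tau\nu<\sigma^2$, contrary to (b). Hence $a_B<1$, and so $\delta_B\le0$.

If $c^T\zeta_B\le\sigma^2$, then $B$ is served, because $\zeta_B$ is a maximizer. Otherwise $p^Tv_B\ge\kappa\mu_B$ and $c^Tv_B\ge0$. These give $\tau\nabla f(t)^Tv_B\ge\kappa\mu_B$, which is the first alternative in (c). ∎

**One Stage of Algorithm II**

**Step 0 (Initialize).** Set $(s,q)=(\mathbf 1,\mathbf 1)$ and $Y=\emptyset$. Give each guess the score 1. Perform Steps 1–3 exactly $N=\lceil C_1K\rceil$ times, where $C_1$ is an absolute constant chosen below.

**Step 1 (Choose a target).** Let $\mu$ be proportional to the scores. Choose $t$ by Proposition 5.1, taking the lexicographically least fixed point. Solve the two systems of the basic step, and put
$$y^1=H_te,\qquad y^2=\nabla f(t)-H_td.$$

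**Step 2 (Test the guesses).** Call $B$ **hit** if $|y^T\zeta_B|>e^{\rho/8}\sigma|y|_1$ for $y=y^1$ or $y=y^2$. Halve the score of each hit guess. Append $y^1$ and $y^2$ to $Y$.

**Step 3 (Move).** If the hit guesses have total $\mu$-weight above $\beta^2/(4\kappa)$, leave the pair unchanged. Otherwise take the step (2.1), and multiply the score of each guess served in Step 1 by $2^{-1/\kappa}$. In the second case we call the iteration a *move*.

The scoring follows the weighted majority method of Littlestone and Warmuth [8]. Since $\Delta/K$ is large, we may assume that $N\le\Delta$.

**Proposition 5.2.** No guess is hit more than $16k$ times.

**Proof:** The empty guess is never hit. Otherwise, $C_B$ is a symmetric convex body in $R^B$ that lies between the cubes of radii $\sigma$ and $e^\rho$. Its volume can therefore fall by a total factor of at most $e^{k\rho}$.

Suppose $y$ hits $B$. By the Brunn–Minkowski inequality and symmetry, the section $y^T\zeta=0$ is the largest of the parallel sections of $C_B$. The volume that remains is at most the area of this section times the width of the new slab. The old body contains the double cone over this section with apexes $\pm\zeta_B$. So the volume falls by a factor of at least $e^{\rho/8}/k\ge e^{\rho/16}$. ∎

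**Proposition 5.3.** In every move the target is accepted, and

$$f(s^+)-f(s)\ge\tfrac56\nabla f(t)^Tv'-\tfrac1{10},$$

where $v'$ is the sum of the $v_B$ over the guesses that are not hit.

**Proof:** We argue by induction on the moves. For an accepted step and any slack vector $s'$, Lemma 3.1(i) gives

$$\nabla f(q^+)^Ts'=(1-\alpha)\nabla f(t)^T(s'-s^+)+\nabla f(q^+)^Ts^+\le\nabla f(t)^Ts'+\nu. \tag{5.1}$$

Apply this with $s'=\mathbf 1$ to the earlier moves, and use $t\ge q$. At the current iteration we obtain

$$\|\mathbf 1\|_t\le\nabla f(t)^T\mathbf 1\le\nabla f(q)^T\mathbf 1\le2\nu\Delta. \tag{5.2}$$

Let $y$ be $y^1$ or $y^2$. Then $|y|_1\le\|\mathbf 1\|_t\|y\|_t^*\le2\nu\Delta\|y\|_t^*$. Proposition 5.1(b) gives $a_B\sigma^2\le\tau\nabla f(t)^Tv_B$, and so $\sum_Ba_B\le\tau\nu/\sigma^2$. Therefore

$$|y^Tv'|\le\frac{\tau\nu}{\sigma^2}\,e^{\rho/8}\sigma|y|_1\le2\tau\nu^2\Delta e^{-\rho/8}\|y\|_t^*\le\frac{\beta}{2\nu}\|y\|_t^*. \tag{5.3}$$

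Let $v''=t-q-v'$ be the contribution of the hit guesses. Since $0\le v''\le t-q$, Proposition 5.1(a) and the test in Step 3 give

$$\|v''\|_t^2\le p^Tv''\le\beta^2/4.$$

Now $t-s=(q-s)+v'+v''$, with $\|q-s\|_t\le\beta$. Since $\|y^1\|_t^*=\|e\|_t$,

$$\|e\|_t^2=(y^1)^T(t-s)\le(\beta+\beta/2+\beta/2)\|e\|_t.$$

Thus the target is accepted.

Next, $\|y^2\|_t^*\le\|\nabla f(t)\|_t^*=\sqrt\nu$. So (5.3) gives $\langle d,v'\rangle_t\ge\nabla f(t)^Tv'-\beta/2$. It follows that

$$\Gamma\ge\nabla f(t)^Tv'-\beta/2-\tfrac32\beta\lambda+\alpha\lambda^2\ge\nabla f(t)^Tv'-2\beta.$$

Lemma 3.1(ii) completes the proof. ∎

**Proposition 5.4.** If $C_1$ is a sufficiently large absolute constant, then $B^*$ is served in at least $2K$ moves.

**Proof:** Consider a move in which the served guesses have weight less than $1/2$. The guesses that are neither served nor hit then have weight at least $2/5$. By Propositions 5.1(c) and 5.3, $f$ rises by at least $\Delta/(3K)-1/10$. No iteration lowers $f$ by more than $1/10$, and the total rise is at most $2\Delta$. Hence there are at most $7K$ such moves.

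Every other iteration multiplies the sum of the scores by at most $1-\beta^2/(8\kappa)$. For an iteration that is not a move, this follows from Step 2. For the remaining moves, it follows from $1-2^{-1/\kappa}\ge1/(2\kappa)$.

Suppose $B^*$ is served in fewer than $2K$ moves. Comparing its final score with the sum of all scores, and using Proposition 5.2, we get

$$2^{-16k-2K/\kappa}\le\exp\Big(kL-(N-7K)\frac{\beta^2}{8\kappa}\Big).$$

Since $k\le kL=16K/\kappa$, this forces $N\le(7+8\cdot274/\beta^2)K$. Any larger $C_1$ gives a contradiction. ∎

**Proof of Lemma 5.1:** Let $P=\nabla f(q)^T\hat s$. Initially $P\le\nu e^\rho$. By (5.1), each move raises $P$ by at most $\nu$.

In a move that serves $B^*$ we have $c^T\zeta^*\le\sigma^2$. Using $0\le\hat s-\zeta^*\le\sigma\mathbf 1$ and (5.2),

$$\tau\nabla f(t)^T\hat s\le p^T\hat s+\sigma^2+2\tau\sigma\nu\Delta\le p^T\hat s+2\sigma^2.$$

The definition of $p$ gives both $p\le\nabla f(t)$ and $p\le\nabla f(q)-\nabla f(t)$.

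- If $\tau\ge2$, the first inequality yields $\nabla f(t)^T\hat s\le2\sigma^2$.
- If $\tau<2$, the second yields $(1+\tau)\nabla f(t)^T\hat s\le P+2\sigma^2$, and here $1+\tau\ge e^{\tau/2}$.

In either case, (5.1) shows that $P^+\le e^{-\tau/2}P+3\sigma^2$.

There are at least $2K$ such moves, and $\tau K=\rho$. At the end of the stage, therefore, $P\le\nu+3N\sigma^2\le4\Delta\sigma^2$, so $R(s)\le8\Delta\sigma^2$. Also $f(s)\ge f(z)-N/10$.

Take $z'=(1-1/\Delta)z+s/\Delta$. By concavity, $f(z')\ge f(z)-1$. Finally, $R(z')\le8\Delta^2e^{\rho/2}\le e^{3\rho/4}$. ∎

## VI. A Lower Bound

**Theorem 6.1.** There is an absolute constant $C$ with the following property. For every sufficiently large $m$ and every strategy, there is a bounded system with $m$ inequalities, equal weights and $\operatorname{gap}(s^0)\le Cm^{3/2}$ on which the strategy does not return a slack vector of gap at most 3 within $\lfloor m/10\rfloor$ Newton systems.

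A central vector has gap at most $1/16$, so $\Omega(\Delta^{2/3})$ systems are needed to find one. The proof uses a resisting oracle in the sense of [9]: the subspace $V$ is fixed only after the strategy has stopped. The answers come from the following lemma.

**Lemma 6.1.** Let $\Theta$ be a symmetric positive definite matrix indexed by a set $I$, and let $0\ne\ell\in R^I$. Let $I_0\subset I$ have size above a suitable absolute constant. Then there are nonzero vectors $a$ and $r=\ell-\Theta a$ with $a^Tr=0$, and distinct indices $i_+,i_-,j_+,j_-\in I_0$, such that

$$\pm a_{i_\pm}\ge|a|_2/8,\qquad \pm r_{j_\pm}\ge|r|_2/8.$$

**Proof:** Let $\Phi=\theta(\Theta+\theta\,\mathrm{Id})^{-1}$, whose eigenvalues lie in $(0,1)$. Its diagonal entries pass continuously from 0 to 1 as $\theta$ runs over $(0,\infty)$. Choose $\theta$ so that a median of those indexed by $I_0$ is $1/2$. Put $z=\Phi\ell$.

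Each column of $\Phi$ has at most 400 entries of absolute value above $1/20$. At most 1600 entries of $z$ have absolute value above $|z|_2/40$. We can therefore choose the four indices one at a time so that:

- $\Phi_{ii}\ge1/2$ at $i_\pm$, and $\Phi_{jj}\le1/2$ at $j_\pm$;
- the off-diagonal entries of $\Phi$ among them have absolute value at most $1/20$;
- their entries in $z$ have absolute value at most $|z|_2/40$.

Let $\delta$ have entries $\chi,-\chi,-\chi,\chi$ at $i_+,i_-,j_+,j_-$ and zeros elsewhere. Define $a$ by $\theta a=z+\Phi\delta$. Then

$$r=\theta a-\delta=z-(\mathrm{Id}-\Phi)\delta.$$

The product $a^Tr$ is a quadratic in $\chi$. It is positive at zero and has a negative leading coefficient, so it has a root $\chi>0$.

At this root, $|\theta a|_2^2+|r|_2^2=|\delta|_2^2=4\chi^2$, and hence $|z|_2\le4\chi$. Each of the four numbers $\pm\theta a_{i_\pm}$ and $\pm r_{j_\pm}$ is at least $\chi/2-3\chi/20-\chi/10=\chi/4$. Since $|\theta a|_2$ and $|r|_2$ are at most $2\chi$, the lemma follows. ∎

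**Proof of Theorem 6.1:** Let $N=\lfloor m/10\rfloor$, and announce $s^0=\mathbf 1$ and $\dim V=N+1$. We may assume that the strategy asks for exactly $N$ systems.

We maintain a subspace $U$, an index set $I$, nonnegative vectors $v^i,\xi^i$ for $i\in I$, and a vector $\pi\ge\mathbf 1$. They satisfy two conditions.

1. The vectors $\pi$ and $\xi^i$ lie in $U^\perp$. Also $v^i_i\ge1$, and $(\xi^i)^Tv^j$ is 1 for $i=j$ and 0 otherwise.
2. Every subspace between $U$ and $U^+=U+\operatorname{span}\{v^i\mid i\in I\}$ is consistent with the answers given.

Initially $U=\{0\}$, $I=\{1,\dots,m\}$, $\pi=\mathbf 1$, and $v^i=\xi^i$ is the $i$th unit vector. Each answer removes four indices, so $|I|\ge m/2$ throughout. Define

$$S=\sum_{i\in I}(\pi^Tv^i+\mathbf 1^T\xi^i).$$

Let $I_0$ consist of the indices whose term in $S$ is at most $4S/m$. It contains at least half of $I$.

*Answering a system $(D,c)$.* Let $u_0$ be its solution for the subspace $U$. Let $\bar v^i$ be the component of $v^i$ that is $D$-orthogonal to $U$. These vectors are independent by condition 1, so their $D$-Gram matrix $\Theta$ is positive definite. Put $\ell_i=c^T\bar v^i$.

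If $\ell\ne0$, apply Lemma 6.1 and answer $u=u_0+\sum_ia_i\bar v^i$. Set $\tilde v=\sum_ia_iv^i$. The residual $y=c-Du$ satisfies

$$y\in U^\perp,\qquad y^Tv^i=r_i,\qquad y^T\tilde v=0. \tag{6.1}$$

If $\ell=0$, answer $u_0$, which is correct for every subspace between $U$ and $U^+$. In this case obtain $a$, $r$ and $\tilde v$ by applying the lemma with the vector of ones in place of $\ell$.

*Updating.* Add $\tilde v$ to $U$, and remove the four indices from $I$. Then make the following changes.

- For each remaining $i$, add $|r_i/r_j|\,v^j$ to $v^i$. Here $j\in\{j_+,j_-\}$ is chosen so that $r_ir_j\le0$.
- For each remaining $i$, add $|a_i/a_l|\,\xi^l$ to $\xi^i$. Here $l\in\{i_+,i_-\}$ is chosen so that $a_ia_l\le0$.
- Add $|\pi^T\tilde v/a_l|\,\xi^l$ to $\pi$. Here $l\in\{i_+,i_-\}$ is chosen so that $a_l\,\pi^T\tilde v\le0$.

Before the update, $(\xi^i)^T\tilde v=a_i$. Since the four indices are distinct, condition 1 is preserved. The new $U^+$ lies in the old one. When $\ell\neq0$, it is orthogonal to $y$ by (6.1), and the new $U$ contains $u$. So condition 2 is preserved as well.

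*Growth.* The change in $\pi$ is orthogonal to the updated $v^i$. Hence $S$ rises by at most

$$8\Big(\frac{|r|_1}{|r|_2}+\frac{|a|_1}{|a|_2}\Big)\frac{4S}{m}\le\frac{64S}{\sqrt m}.$$

Since $|\pi^T\tilde v|\le|a|_2S$, the number $\mathbf 1^T\pi$ rises by at most $8S^2$. After $N$ answers, therefore, $\dim U=N$ and

$$Z=\max\{S,\mathbf 1^T\pi\}=e^{O(\sqrt m)}.$$

*Two instances.* Choose distinct $j,l\in I$, let $\varepsilon=1/(100m^2Z^2)$, and put

$$V_1=U+\operatorname{span}\{v^j-\varepsilon v^l\},\qquad V_2=U+\operatorname{span}\{v^l-\varepsilon v^j\}.$$

Both are consistent with all answers, and $V_1\cap V_2=U$. Each is realized by taking $b=\mathbf 1$, no equations, and a basis of the subspace as the columns of $A$.

Let

$$\pi_1=\pi+\varepsilon^{-1}\big(\pi^T(v^j-\varepsilon v^l)\big)\,\xi^l.$$

This vector lies in $V_1^\perp$. It is at least $\mathbf 1$, because $\pi^Tv^j\ge1\ge\varepsilon\pi^Tv^l$. Every slack vector for $V_1$ thus satisfies $s_i\le\pi_1^Ts=\pi_1^T\mathbf 1=e^{O(\sqrt m)}$. So this instance is bounded, and $\operatorname{gap}(s^0)=O(m^{3/2})$. The same holds for $V_2$.

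The strategy gives the same output on both instances. If it is feasible for both, it lies in $\mathbf 1+U$. Let $\bar s$ be the center for the subspace $U$. Then $\bar s_i\le\pi^T\mathbf 1\le Z$. The optimality condition gives $\sum_i1/\bar s_i=m$, so $\bar s_i\ge1/m$.

Consider $s=\bar s+100Z(v^j-\varepsilon v^l)\in\mathbf 1+V_1$. The entries of $v^l$ are at most $Z$, so $s\ge(1-1/m)\bar s$. Also $s_j\ge100\bar s_j$. Consequently

$$f(s)-f(\bar s)\ge\ln100-1>3,$$

and the output has gap greater than 3 for $V_1$. ∎

## VII. Quadratic Convergence and Inner and Outer Ellipsoids

The local conclusions of [4] become available at the new cost.

**Corollary 7.1.** Start from the central slack vector supplied by Theorem 4.1 or Theorem 5.1, and take full Newton steps.

(i) After $j$ steps, $F(\hat x)-F(x)\le\bar w\,2^{-2^{j+1}}$. In particular, for $\varepsilon\le1/4$, Algorithm I followed by these steps attains accuracy $\varepsilon$ with $O(\Delta^{4/5}+\ln\ln(1/\varepsilon))$ systems.

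(ii) After two steps, the current point is the common center of homothetic ellipsoids $F_{IN}\subset\mathcal X\subset F_{OUT}$ whose scale ratio is at most $1.75/\bar w+5$.

**Proof:** By (F3), $2\lambda\le2^{-2^j}$ after $j$ steps, and the gap is at most $\lambda^2$. This proves (i).

Theorem 7.1 of [4] constructs the ellipsoids in (ii) whenever the parameter $\gamma$ of that paper is below $.08567$. By Lemma 6.1 of [4], in our notation

$$\gamma=\lambda\sqrt{(1-\bar w)/(1-\bar w\lambda^2)},$$

which is at most $\lambda$ for $\lambda\le1$. After two steps, $\lambda\le1/32$. ∎

## VIII. Concluding Remarks

**Efficient Algorithms.** Theorems 5.1 and 6.1 agree up to logarithmic factors in $\Delta$ and $1/\bar w$. However, Algorithm II keeps exponentially many guesses and solves a fixed-point problem at each iteration. With polynomial work between systems, we have proved only the exponent $4/5$.

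**Scope of the Lower Bound.** Theorem 6.1 does not apply to randomized methods or to methods that inspect the entries of $A$. It is not a lower bound on arithmetic operations.

**Total Work.** The auxiliary cost of Algorithm I is dominated by the Newton systems whenever one system costs $\Omega(m+\Delta^{13/5})$ operations. Outside that range, fewer systems need not mean less work. All of our bounds are asymptotic and assume exact arithmetic, and the constants have not been optimized.
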